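# Exact Berk–Jones and Higher Criticism Scans on Trees over All Significance Levels in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—A nonparametric graph scan searches jointly for a connected set of vertices and a significance level. For a tree with $N$ vertices and a set $\mathbb U$ of candidate levels, Wu et al. solved this problem exactly in $O(|\mathbb U|N^4)$ time. For convex statistics, known parametric methods reduce this to $\tilde O(|\mathbb U|N)$, which is still quadratic when $|\mathbb U|=\Theta(N)$. We remove the factor $|\mathbb U|$. For the Berk–Jones, Higher Criticism and Kolmogorov–Smirnov statistics on a fixed tree, with $B$-bit rational p-values, we find an exactly optimal set and level in deterministic time $N\cdot2^{O(\sqrt{\log N})}B^{O(1)}$. For any monotone quasi-convex statistic given as a black box, we obtain time $O(N|\mathbb U|^{2/3}+N\log^6N)$, which is at most $O(N^{5/3})$. We also show that deterministic black-box algorithms need $\Omega(N^{5/3})$ evaluations in the worst case.

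**Index Terms**—Nonparametric graph scan statistic, connected subgraph, tree prior, parametric optimization, exact algorithm.

## 1 Introduction

Many surveillance tasks ask for a connected part of a network in which the observations are unusually extreme. Consider sensors along a branching river. A concentrated spill may give very small p-values at a few adjacent sensors, while a diluted one may give moderately small p-values along several branches. No single cutoff suits both cases, so a detector should search over the cutoff as well as the region.

Parametric scans score a region by a likelihood ratio under an assumed model. Nonparametric graph scan (NPGS) statistics [2] instead count the p-values in the region that are at most a level $\alpha$, and compare this count with its null expectation. Wu et al. [1] studied the maximization of such statistics when the graph is replaced by a spanning tree, called a tree shaped prior. Their main theorem (Theorem 3 of [1]) gives an exact algorithm with time $O(|\mathbb U|N^4)$. It also gives a $(1+\epsilon)^L$-approximation with time $O(|\mathbb U|N^3/\epsilon)$, where $L$ is the depth of the tree.

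They regard $|\mathbb U|$ as a constant. However, every distinct p-value below the largest permitted level is a candidate, so finely resolved p-values give $|\mathbb U|=\Theta(N)$ even under the null hypothesis. This paper shows how to treat all levels together.

**Related Work.** 1) **Exact algorithms.** At one level, it suffices to know the largest number of significant vertices in a subtree of each size. This is binary jumbled indexing on trees, solved in $O(N^2/\log^2N)$ time by Gagie et al. [5]. Such tree problems are closely tied to $(\min,+)$-convolution [6], whose bounded monotone case takes $N^{1.5+o(1)}$ time [7], [8]. The closest earlier work is that of Carlson and Eppstein [9], who maximize a convex function of two sums over rooted subtrees in $O(N\log N)$ time. The usual NPGS statistics are convex, so applying [9] at every level of a centroid decomposition and at every significance level gives $\tilde O(|\mathbb U|N)$. This is the best exact bound we know how to obtain from the literature. 2) **Approximate algorithms.** Convex scan statistics can be approximated by families of linear ones [10], [11]. On general graphs, color coding gives guarantees at a cost exponential in the solution size [12], and the calibrated scan of [13] runs a heuristic on a fixed grid of levels.

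The main contributions are as follows.

- **An exact algorithm in almost linear time.** For the Berk–Jones (BJ), Higher Criticism (HC) and Kolmogorov–Smirnov (KS) statistics on a fixed tree, with $B$-bit rational p-values, the time is $N\cdot2^{O(\sqrt{\log N})}B^{O(1)}$. When $B=N^{o(1)}$ this is $N^{1+o(1)}$, so the exponent is optimal. It improves polynomially on $\tilde O(|\mathbb U|N)$ whenever, in addition, $|\mathbb U|=N^{\Omega(1)}$.
- **Tight black-box bounds.** For monotone quasi-convex statistics on trees, the worst-case deterministic complexity is $\Theta(N^{5/3})$. An almost linear bound therefore cannot hold for the whole class in [1] under black-box access.
- **Two structural facts.** The parametric solution of a rooted tree with $m$ vertices changes only $O(m\log^2m)$ times over all levels. Also, the dual forms of BJ, HC and KS become more convex as the level rises.

Section 2 defines the statistics and derives their dual forms. Section 3 gives the reformulation, the lower bound and the algorithms. Section 4 concludes. The results are theoretical, and we report no experiments.

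## 2 Nonparametric Graph Scan Statistics

Let $\mathcal T$ be a tree on a vertex set $\mathbb V$ of size $N\ge2$, with p-values $p:\mathbb V\to[0,1]$. Fix $\alpha_{\max}\in(0,1)$ and put
$$\mathbb U=\{\alpha_{\max}\}\cup\{p(v):0<p(v)<\alpha_{\max}\}.$$
A vertex is *significant* at level $\alpha$ if $p(v)\le\alpha$, and $N_\alpha(S)$ counts the significant vertices of $S$. The problem is to find a pair $(\alpha,S)$ attaining
$$\mathrm{OPT}=\max_{\alpha\in\mathbb U}\ \max_{S\ne\emptyset\text{ connected in }\mathcal T}\ \phi(\alpha,N_\alpha(S),|S|).\tag{1}$$

We call $\phi(\alpha,a,n)$ *monotone quasi-convex* if it has the following properties for real $0\le a\le n$ with $n\ge1$. The first two are the assumptions of [1].

- (P1) $\phi$ is nondecreasing in $a$ when $n-a$ is fixed.
- (P2) $\phi$ is nonincreasing in $n-a$ when $a$ is fixed.
- (P3) $\phi$ is nonincreasing in $\alpha$.
- (P4) $\phi$ is quasi-convex in $(a,n)$.

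Write $x_+=\max(x,0)$, and let $\mathrm{KL}$ be the Kullback–Leibler divergence between Bernoulli laws. The BJ [3], HC [4] and KS statistics are
$$\phi_{BJ}=n\,\mathrm{KL}(a/n,\alpha)\,\mathbf 1[a>\alpha n],\qquad \phi_{HC}=\frac{(a-\alpha n)_+^2}{n\alpha(1-\alpha)},\qquad \phi_{KS}=\frac{(a-\alpha n)_+^2}{n}.$$
We have squared the positive parts of the usual HC and KS statistics. This preserves the maximizers if some $p(v)\le\alpha_{\max}$, and otherwise any single vertex is optimal. BJ is taken one-sided, as (P1) and (P2) require. The two-sided version is treated after Theorem 3.

Each of the three statistics is a supremum of linear functions of $(a,n)$. This kind of linearization is standard [10]. The essential additional property is (c) below.

**Lemma 1 (Dual form).** *For each of BJ, HC and KS there is a positive function $g(\alpha,\lambda)$ on $0<\alpha<\lambda<1$ such that:*

*(a) $\phi(\alpha,a,n)=\sup_{\alpha<\lambda<1}(a-\lambda n)_+/g(\alpha,\lambda)$;*

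*(b) $g$ is increasing in $\alpha$, is decreasing and convex in $\lambda$, and satisfies $g\le 1/(4(\lambda-\alpha))$;*

*(c) if $\alpha<\alpha'$, then $g(\alpha',\cdot)-g(\alpha,\cdot)$ is convex on $(\alpha',1)$.*

*In particular, the three statistics satisfy (P1)–(P4).*

*Proof.* Take
$$g_{KS}=\frac1{4(\lambda-\alpha)},\qquad g_{HC}=\frac{\alpha(1-\alpha)}{4(\lambda-\alpha)}.$$
If $a>\alpha n$, the supremum in (a) is attained at $\lambda=(\alpha+a/n)/2$ and has the stated value. Otherwise both sides vanish. Both $1/(\lambda-\alpha)$ and $(1-\alpha)/(\lambda-\alpha)$ increase with $\alpha$. Hence so do $g$ and $\partial_\lambda^2g=2g/(\lambda-\alpha)^2$, and (b) and (c) follow.

For BJ, let $\psi(\theta)=\ln(1-\alpha+\alpha e^\theta)$. This function is strictly convex with $\psi(0)=0$, and $\psi(\theta)/\theta$ increases from $\alpha$ to $1$ on $(0,\infty)$. Define $\theta=\theta(\alpha,\lambda)>0$ by $\psi(\theta)=\lambda\theta$, and put $g_{BJ}=1/\theta$. Then $(a-\lambda n)/g=a\theta-n\psi(\theta)$. The supremum of this expression over $\theta>0$ is $\phi_{BJ}$, which proves (a).

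Since $\psi$ increases with $\alpha$, the value $\theta$ decreases with $\alpha$ and increases with $\lambda$. Since $\psi''\le1/4$, we have $\lambda\le\alpha+\theta/8$, which gives the upper bound in (b).

Put $q=\psi'(\theta)\in(\lambda,1)$. Then $d\lambda/d\theta=(q-\lambda)/\theta$ and $\psi''=q(1-q)$, so
$$\partial_\lambda g=-\frac1{\theta q-\psi(\theta)},\qquad \partial^2_\lambda g=\frac{q(1-q)}{(q-\lambda)^3}>0.\tag{2}$$
For fixed $\lambda$, the last expression decreases with $q$, because $q/(q-\lambda)$ and $(1-q)/(q-\lambda)^2$ both do. Eliminating $\alpha$ by means of $\psi(\theta)=\lambda\theta$ gives
$$q=\frac{1-e^{-\lambda\theta}}{1-e^{-\theta}},\qquad \frac{\partial\ln q}{\partial\theta}=\frac1\theta\left(\frac{\lambda\theta}{e^{\lambda\theta}-1}-\frac{\theta}{e^\theta-1}\right)>0,$$
since $x/(e^x-1)$ is decreasing. Raising $\alpha$ therefore lowers $\theta$, lowers $q$, and raises $\partial_\lambda^2g$. This proves (c).

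Finally, $a-\lambda n=(1-\lambda)a-\lambda(n-a)$, so (a) and (b) imply (P1)–(P4). □

## 3 Methodology

We reduce (1) to rooted problems, and then list all changes of their parametric solutions as the level rises. These lists already give the black-box algorithm. For BJ, HC and KS, Lemma 1(c) lets us find the best solution without inspecting every candidate at every level. We work on a RAM with $O(\log N)$-bit words.

### 3.1 Problem Reformulation

Root $\mathcal T$ at a centroid, delete the centroid, and recurse on the components. Call the resulting rooted trees *pieces*. Their total size is $O(N\log N)$. A *rooted set* of a rooted tree is a possibly empty set of vertices that is closed under taking parents.

Consider a piece $R$ with $m$ vertices. Its *levels* $\alpha_1<\dots<\alpha_T$ are the least element of $\mathbb U$ and those p-values of $R$ that lie in $\mathbb U$. Thus $T\le\min(|\mathbb U|,m+1)$. We refer to the index $t$ as *time*. Put $w_t(v)=\mathbf 1[p(v)\le\alpha_t]$ and
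$$M_t(\lambda)=M^R_t(\lambda)=\max_{S\text{ rooted in }R}\big(w_t(S)-\lambda|S|\big),\qquad\lambda\in\mathbb R.\tag{3}$$
For one value of $t$, this is the parametric function of [9]. For given $t$ and $\lambda$, a maximizer is found with $O(m)$ arithmetic operations by pruning subtrees of negative value from the bottom up.

**Theorem 1 (Reformulation).** *If $\phi$ satisfies (P3), then $\mathrm{OPT}$ is the maximum of $\phi(\alpha_t,w_t(S),|S|)$ over all pieces, their levels, and their nonempty rooted sets. For BJ, HC and KS,*
$$\mathrm{OPT}=\max_R\ \max_t\ \sup_{\alpha_t<\lambda<1}\frac{M_t^R(\lambda)}{g(\alpha_t,\lambda)}.$$

*Proof.* Nonempty rooted sets are connected. Conversely, a connected set $S$ is a rooted set of the first piece whose root it contains. Given $\alpha\in\mathbb U$, replace it by the largest level of that piece that is at most $\alpha$. This preserves $N_\alpha(S)$, and by (P3) it does not lower the score. The formula follows from Lemma 1(a) by exchanging the maximum over $S$ with the supremum over $\lambda$. □

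Before giving algorithms, we show what (P1)–(P4) alone cannot achieve.

**Theorem 2 (Hardness).** *Suppose a deterministic algorithm computes $\mathrm{OPT}$ for every monotone quasi-convex $\phi$, and accesses $\phi$ only by evaluating it at levels in $\mathbb U$ and integer counts. Then it makes $\Omega(N^{5/3})$ evaluations in the worst case.*

*Proof.* Fix $k\ge2$ and start from a root with p-value $0$. For each coprime pair $1\le x,y\le k$, attach a path consisting of $y$ vertices with p-value $1$ followed by $x$ vertices with p-value $0$. There are $J=\Theta(k^2)$ such paths. Also attach $k$ leaves with p-value $0$, and $k^3$ leaves with p-values $0<\alpha_1<\dots<\alpha_{k^3}=\alpha_{\max}$. Then $N=\Theta(k^3)$.

Order the paths by decreasing $x/y$, and let $(u_j,h_j)$ be the sum of the first $j$ vectors $(y,x)$. Let $h$ be the concave piecewise linear function through these points for $0\le j\le J$, continued beyond $u_J$ with slope $1/(2k)$. Put $c_t=1+k+t$.

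At level $\alpha_t$, a connected set with $u$ nonsignificant vertices has at most $c_t+h(u)$ significant vertices. For sets containing the root, this is the fractional knapsack bound. Other sets have at most $k$ significant vertices. Equality is attained at each $u=u_j$. Hence
$$\phi_0(\alpha_t,a,n)=a-c_t-h(n-a)$$
satisfies (P1)–(P4) and has optimum $0$.

Fix $t$ and $1\le j<J$. Choose an increasing affine function $L_j\ge h$ that touches $h$ only at $u_j$. Choose $\delta\in(0,1)$ smaller than $L_j(u)-h(u)$ for all nonnegative integers $u\ne u_j$. Define $\phi_{t,j}$ by replacing $\phi_0$, at level $\alpha_t$ only, with
$$\max\{\phi_0,\ a-c_t-L_j(n-a)+\delta\}.$$
This function satisfies (P1), (P2) and (P4). It satisfies (P3) because $\phi_0\le\phi_{t,j}\le\phi_0+\delta$ and $\delta<1$. Its optimum is $\delta$.

At integer counts, $\phi_{t,j}$ differs from $\phi_0$ only when the level is $\alpha_t$ and $n-a=u_j$. An algorithm run on $\phi_0$ must therefore make a separate evaluation for each of the $k^3(J-1)=\Omega(N^{5/3})$ pairs $(t,j)$. □

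### 3.2 Parametric solutions under tree shaped priors

In this subsection $R$ is any rooted tree with $m$ vertices, and $w_1\le\dots\le w_T$ are $0$–$1$ weights on it.

We first recall the standard nesting of maximizers [14]. Rooted sets are closed under union and intersection, and the objective in (3) is additive. Hence there is a largest maximizer $S_t(\lambda)$.

Suppose $t\le t'$ and $\lambda\ge\lambda'$, and write $S=S_t(\lambda)$ and $S'=S_{t'}(\lambda')$. Comparing $S$ with $S\cap S'$ shows that $S\setminus S'$ has nonnegative value at $(t,\lambda)$, and hence also at $(t',\lambda')$. Thus $S\cup S'$ is optimal at $(t',\lambda')$, and so $S\subseteq S'$.

Define $y_t(v)=\max\{\lambda:v\in S_t(\lambda)\}\in[0,1]$. This is the isotonic regression of $w_t$ on the tree. It is nondecreasing in $t$ and nonincreasing along paths away from the root. The function $M_t$ vanishes for $\lambda>1$ and has slope $-|S_t(\lambda)|$ between breakpoints. Therefore
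$$M_t(\lambda)=\sum_\mu\nu_t(\mu)(\mu-\lambda)_+,\qquad \nu_t(\mu)=|\{v:y_t(v)=\mu\}|.\tag{4}$$
Both $\{y_t\ge\mu\}$ and $\{y_t>\mu\}$ are optimal at $\lambda=\mu$, so
$$\mu\,\nu_t(\mu)=w_t(\{y_t=\mu\})\in\mathbb Z.\tag{5}$$

Put $\nu_0=0$. An *event* is a pair $(t,\mu)$ with $\nu_t(\mu)\ne\nu_{t-1}(\mu)$. The *event list* records all events, together with the changes in multiplicity. It determines every $M_t$.

We use heavy paths with repeated halving, as is done for tree sparsity in [6], [15]. Split each heavy path into an upper part, a middle vertex and a lower part, and recurse on both parts. Call the nonempty subpaths that arise, including the heavy paths themselves, *canonical*.

The *cluster* $C(I)$ of a canonical subpath $I$ consists of $I$ and all subtrees attached to it by light edges. It is rooted at the top of $I$. Every vertex lies in $O(\log^2m)$ clusters, so
$$\sum_I|C(I)|=O(m\log^2m).\tag{6}$$

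**Lemma 2 (Few events).** *There are $O(m\log^2m)$ events.*

*Proof.* A *block* at time $t$ is a pair $(A,\mu)$, where $A$ is a connected component of $\{y_t=\mu\}$. Each event is caused by a block that appears or disappears.

The times at which a given pair $(A,\mu)$ is a block form an interval. Indeed, suppose it is a block at times $s$ and $s'$, and let $s<t<s'$. By monotonicity, $y_t=\mu$ on $A$. The parent of the top vertex of $A$, if there is one, has $y_t\ge y_s>\mu$. Every child of a vertex of $A$ that lies outside $A$ has $y_t\le y_{s'}<\mu$. So $(A,\mu)$ is a block at time $t$. It now suffices to count distinct blocks.

Let $(A,\mu)$ be a block at time $t$, and let $P$ be the heavy path through its top vertex. Let $I$ be the smallest canonical subpath containing $A\cap P$. Then $A$ contains the middle vertex $c$ of $I$, and $A\subseteq C:=C(I)$.

At most two vertices outside $C$ are adjacent to $C$: the parent $r^+$ of the top of $I$, and the heavy child $r^-$ of the bottom of $I$. They are respectively an ancestor and a descendant of $c$, and neither lies in $A$. Hence $y_t(r^+)>\mu>y_t(r^-)$, whenever these vertices exist.

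For $\lambda=\mu$, and for all slightly larger $\lambda$, the set $S_t(\lambda)$ therefore contains $r^+$ and avoids $r^-$. Replacing $S_t(\lambda)\cap C$ by any rooted set of $C$ then gives a rooted set of $R$. Consequently $S_t(\lambda)\cap C$ is the largest maximizer of the problem on $C$ alone.

It follows that $(A,\mu)$ is the block containing $c$ in the problem on $C$ alone. It is thus determined by $I$ and the restriction of $w_t$ to $C$. This restriction takes at most $|C|+1$ values as $t$ varies. Summing over $I$ and applying (6) completes the proof. □

**Lemma 3 (Listing the events).** *Given the time at which each vertex first has weight $1$, the event list can be computed in $O(m\log^5m)$ time.*

*Proof.* We compute the event lists of all clusters from the bottom up. The tree $R$ is itself a cluster, and so is every subtree attached by a light edge.

Let $I$ split into $I'$, $c$, $I''$ from top to bottom, and put $C=C(I)$. The best values of rooted sets of $C$ that avoid $c$ and that contain $c$ are, respectively,
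$$M_t^-=M_t^{C(I')},\qquad M_t^+=\sum_{v\in I'\cup\{c\}}(w_t(v)-\lambda)+\sum_{L}M_t^L+M_t^{C(I'')}.$$
Here $L$ ranges over the subtrees attached by light edges to $I'\cup\{c\}$, and an empty cluster contributes $0$. Each expression involves disjoint subtrees of $C$. By Lemma 2, the input lists contain $O(|C|\log^2m)$ events in total.

Let $\mu_t$ be the value of $y_t(c)$ in the problem on $C$. Then $M_t^+(\lambda)\ge M_t^-(\lambda)$ exactly when $\lambda\le\mu_t$. Thus $M_t^C$ equals $M_t^+$ to the left of $\mu_t$ and equals $M_t^-$ to the right. Moreover, $\mu_t$ is nondecreasing in $t$.

Sweep through time $1$ and the at most $|C|$ later times at which a weight in $C$ changes. Keep the breakpoints of $M_t^+$ and $M_t^-$ in a balanced search tree, with subtree sums of $\nu$ and $\mu\nu$ for each function. These sums are integers by (5). An update, a value or a one-sided slope costs $O(\log m)$. We find $\mu_t$ in $O(\log^2m)$ time by binary search over the breakpoints, followed by solving one linear equation.

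An event of $M^C$ at time $t$ can occur only at:

- the location of an input event at time $t$;
- one of $\mu_{t-1}$ and $\mu_t$;
- a current breakpoint strictly between $\mu_{t-1}$ and $\mu_t$.

At time $1$, only the input events and $\mu_1$ are needed. We compute the multiplicity at each candidate location and output the changes. Since $\mu_t$ is monotone, each location belongs to the third category at most once during the sweep. The cluster therefore costs $O(|C|\log^3m)$, and (6) gives the total. □

### 3.3 A dynamic algorithm for concave increments

To test whether $\mathrm{OPT}>\tau$, we must maximize $M_t(\lambda)-\tau g(\alpha_t,\lambda)$ for every $t$. By Lemma 1(c), the change in this function from one time to the next is concave, except at events. The next lemma handles any sequence with this property.

The structure is related to hull trees [16], their use in discrepancy sweeps [18], kinetic certificates [17], and recent work on envelopes under structured updates [21]. Here the increments are arbitrary concave functions, so we do not maintain bridges between hulls. We use instead the fact that a point on an upper hull stays on it when a concave function is added.

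In this subsection, intervals are intervals of integers, and concavity means that second differences are nonpositive.

**Lemma 4 (Concave increments).** *Let $1\le\ell_1\le\dots\le\ell_T\le Q'\le2^W$ be integers. Let $F_t:[\ell_t,Q']\to\mathbb Z$ satisfy $|F_t|\le2^W$, and put $F_0=0$. Suppose we are given $E$ marks $(t,i)$ such that, for every $t$, the function $F_t-F_{t-1}$ is concave on each subinterval of $[\ell_t,Q']$ that contains no position marked at time $t$.*

*Put $K=E+T$, and assume $K\le 2^W$. Then a maximizer of every $F_t$ can be found with $K\cdot2^{O(\sqrt{\log K})}W^{O(1)}$ evaluations of the functions and other operations in total.*

*Proof.* **The tree.** Partition $[\ell_1,Q']$ into $O(K)$ intervals so that every marked position is a singleton and every $\ell_t$ begins an interval. Make these intervals the leaves of an ordered tree with degree at most $b=2^{\lceil\sqrt{\log_2K}\rceil}+1$ and depth $d=O(1+\sqrt{\log K})$. Each node $z$ represents an interval $J_z$.

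The node $z$ is *alive* at time $t$ if $J_z\subseteq[\ell_t,Q']$. These times form an initial segment. Divide this segment into *epochs*, starting a new epoch whenever a position in $J_z$ is marked. There are $O(Kd)$ epochs over all nodes.

For a node alive at time $t$ and a rational $x$ with $O(W)$ bits, $\mathrm{Query}(z,t,x)$ will return a maximizer of $F_t(i)-xi$ on $J_z$. On a leaf, $F_t$ is concave, so binary search answers the query with $O(W)$ evaluations.

**Supported points.** Fix an internal node $z$. Say that $i$ is *supported with slope $x$* at time $t$ if it maximizes $F_t(i)-xi$ on $J_z$. We need two facts.

(i) If $i$ and $i'$ are supported at the same time with slopes $x$ and $x'$, then $(x-x')(i'-i)\ge0$. This follows by adding the two optimality inequalities.

(ii) Let $s\le t$ lie in one epoch, and let $i$ be supported with slope $x$ at time $s$. The function $\Delta=F_t-F_s$ is concave on $J_z$. Let $\sigma$ be either adjacent difference of $\Delta$ at $i$ within $J_z$, or $0$ if $J_z$ is a singleton. Then $\Delta(i')-\Delta(i)\le\sigma(i'-i)$ for all $i'\in J_z$. Hence $i$ is supported with slope $x+\sigma$ at time $t$.

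Call a child of $z$ *visible* if it contains a supported point. By (ii), a visible child remains visible for the rest of the epoch. For each epoch and each child, we store the first time of visibility, if there is one, together with a supported point of the child and its slope at that time.

**Answering a query.** Use (ii) to carry the stored slopes of the currently visible children forward to time $t$. This takes $O(b)$ evaluations. It gives supported points $i_1<\dots<i_r$, one in each visible child, and their slopes satisfy $x_1\ge\dots\ge x_r$ by (i).

If $x=x_j$ for some $j$, return $i_j$. Otherwise, by (i), any maximizer lies at or to the right of each $i_j$ with $x_j>x$, and at or to the left of each $i_j$ with $x_j<x$. A maximizer also lies in a visible child. It therefore lies in the last visible child with $x_j>x$ or in the first visible child with $x_j<x$.

Query these at most two children and return the better answer. Including recursion, a query uses $O(2^d(b+W))$ evaluations.

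**Building the structure.** Process the nodes from the bottom up, so that queries to the children of $z$ are available at every time when $z$ is alive. The first child is always visible, because its leftmost point is supported with slope $2^{W+1}$.

To test a child $j>1$ at time $t$, let $m_k(x)$ be the maximum of $F_t(i)-xi$ over child $k$. One query computes $m_k(x)$. The function $m_j(x)-\max_{k<j}m_k(x)$ is continuous and piecewise linear, with all slopes at most $-1$. Its unique zero $x^*$ is a difference quotient of $F_t$. Thus $|x^*|\le2^{W+1}$, and the denominator of $x^*$ is at most $2^W$. We find $x^*$ exactly with $O(W)$ bisection steps followed by continued-fraction reconstruction.

For each $k>j$, the function $m_j-m_k$ is increasing. Child $j$ is therefore visible if and only if $m_j(x^*)\ge m_k(x^*)$ for all $k>j$. In that case its maximizer at slope $x^*$ is a supported point. The test uses $O(bW)$ queries, and binary search over the epoch finds the first time of visibility.

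**Cost.** The construction uses $O(Kd\cdot b^2W\log(2K))$ queries. Finally, each $[\ell_t,Q']$ is a union of $O(bd)$ nodes alive at time $t$, and we query these with $x=0$. Since $b$ and $2^d$ are $2^{O(\sqrt{\log K})}$, the bound follows. □

### 3.4 Optimization

Assume now that the levels in $\mathbb U$ are fractions with denominators at most $2^B$, and put $D=2^BN\ge4$. The BJ, HC and KS scores all lie in $[0,D]$. The next lemma discretizes $\lambda$ and rounds $g$ while preserving concavity of the increments.

**Lemma 5 (Threshold test).** *Let $\phi$ be BJ, HC or KS. Let $\eta=2^{-k}\le1/4$, and let $\tau\in[0,D]$ be a dyadic rational with $O(k+\log D)$ bits. In time $N\cdot2^{O(\sqrt{\log N})}(B+k)^{O(1)}$, we can either find a feasible pair $(\alpha,S)$ with score greater than $\tau$, or correctly report that $\mathrm{OPT}<\tau+2\eta$.*

*Proof.* Put $\gamma=\eta^2/D$. Let $Q$ be the least power of two that is at least $4N/\gamma$. Let $Z$ be the least power of two that is at least $16(N+1)Q^2/\gamma$.

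For each piece, put $\ell_t=\lceil\alpha_tQ\rceil+1$, which is at most $Q-1$. For $\ell_t\le i\le Q-1$, let $\Gamma_t(i)$ be an integer, computed by a fixed deterministic procedure, such that
$$0\le\Gamma_t(i)-Z\tau g(\alpha_t,i/Q)\le2.$$
Define
$$F_t(i)=ZM_t(i/Q)-\Gamma_t(i)-4ti^2.$$
This is an integer because $Q$ divides $Z$. Since $2+4ti^2\le6(N+1)Q^2<Z\gamma/2$, we have
$$0\le Z\big(M_t(i/Q)-\tau g(\alpha_t,i/Q)\big)-F_t(i)<Z\gamma/2.\tag{7}$$

**Lemma 4 applies.** For each event $(t,\mu)$, mark $(t,\lfloor Q\mu\rfloor)$ if this position is in range. Consider a second difference of $F_t-F_{t-1}$ on an interval with no mark at time $t$.

- The terms in $M$ contribute $0$, by (4).
- The terms in $g$ contribute at most $0$, by Lemma 1(c), or by Lemma 1(b) when $t=1$.
- The rounding errors contribute at most $8$.
- The term $-4i^2$ contributes $-8$.

The increment is therefore concave on that interval. Lemma 1(b) gives $g\le Q/4$ on the grid, so we may take $W=O(k+\log D)$. Lemma 2 gives $K=O(m\log^2m)$ for a piece of size $m$.

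**Evaluation.** By (4), $M_t(\lambda)$ is obtained from two sums over the events $(s,\mu)$ with $s\le t$ and $\mu>\lambda$. A range tree on the event list returns these sums in $O(\log^2N)$ time. For HC and KS, $g$ is an explicit rational function.

For BJ, the solution $\theta$ of $\psi(\theta)/\theta=\lambda$ lies in $[8/Q,BQ]$. This follows from $\theta+\ln\alpha\le\psi(\theta)\le\alpha\theta+\theta^2/8$. The increasing function
$$\psi(\theta)/\theta=1+\theta^{-1}\ln\big(\alpha+(1-\alpha)e^{-\theta}\big)$$
has derivative at most $1/8$. Bisection with approximate evaluations therefore finds $\theta'$ with $|\psi(\theta')/\theta'-\lambda|\le\xi$ in time polynomial in $W$ and $\log(1/\xi)$.

Convexity and Lemma 1(b), applied at $(\alpha+\lambda)/2$, give $|\partial_\lambda g|\le(\lambda-\alpha)^{-2}$. For $\xi\le1/(2Q)$, it follows that $|1/\theta'-g(\alpha,\lambda)|\le4Q^2\xi$. Hence $\Gamma_t(i)$ is computable in time $W^{O(1)}$.

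We can now maximize every $F_t$ in every piece within the stated time.

**A positive value gives a solution.** If $F_t(i)>0$, then (7) gives $M_t(i/Q)>\tau g(\alpha_t,i/Q)\ge0$. A maximizer $S$ of (3) is then nonempty. By Lemma 1(a), its score at level $\alpha_t$ exceeds $\tau$.

**A large optimum gives a positive value.** Suppose $\mathrm{OPT}\ge\tau+2\eta$. By Theorem 1, the optimum is attained in some piece at a level $\alpha=\alpha_t$, by a rooted set with counts $(a,n)$. Here $a>\alpha n$. We claim that some $\lambda^*\in(\alpha,1)$ satisfies
$$\frac{a-\lambda^*n}{g(\alpha,\lambda^*)}\ge\mathrm{OPT}-\eta,\qquad g(\alpha,\lambda^*)\ge\frac\eta D.\tag{8}$$

For HC and KS, use the maximizer $\lambda^*=(\alpha+a/n)/2$, at which $g\ge\alpha/4\ge\eta/D$. For BJ with $a<n$, use the maximizer
$$\theta=\ln\frac{a(1-\alpha)}{(n-a)\alpha}\le\ln D.$$
For BJ with $a=n$, take $\theta=D/\eta$. Then
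$$n\theta-n\psi(\theta)\ge n\ln(1/\alpha)-ne^{-\theta}/\alpha\ge\mathrm{OPT}-D/\theta=\mathrm{OPT}-\eta.$$
This proves (8).

From (8), we have $a-\lambda^*n\ge\tau g(\alpha,\lambda^*)+\gamma$. Put $i=\lceil\lambda^*Q\rceil+1\ge\ell_t$ and $\lambda=i/Q$. Since $\lambda\le\lambda^*+2/Q$,
$$a-\lambda n\ge\tau g(\alpha,\lambda^*)+\gamma/2>0.$$
In particular, $\lambda<1$. As $g$ decreases in $\lambda$, we obtain $M_t(\lambda)-\tau g(\alpha,\lambda)\ge\gamma/2$. Now (7) gives $F_t(i)>0$.

Thus, if no value $F_t(i)$ is positive, we may report that $\mathrm{OPT}<\tau+2\eta$. □

**Algorithm 1: Scan over all levels**

```
Input:  tree, p-values, statistic (BJ, HC or KS), accuracy η
Result: a pair (α, S) with score greater than OPT − 3η
1  Build the centroid pieces and their event lists (Lemma 3).
2  lo ← 0;  hi ← D;  best ← any feasible pair.
3  while hi − lo > η do
4      τ ← (lo + hi)/2;  run the test of Lemma 5.
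5      if it returns a pair then best ← that pair;  lo ← τ
6      else hi ← τ
7  return best
```

To obtain an exact BJ solution, we use the following special case of the theorem of Baker and Wüstholz [20]. There is an explicit absolute constant $C_0$ with this property. Let $D\ge3$. Let $r_1,\dots,r_4$ be positive rationals with numerators and denominators at most $D$, and let $b_1,\dots,b_4$ be integers with $|b_j|\le D$. Then
$$\sum_jb_j\ln r_j=0\qquad\text{or}\qquad\Big|\sum_jb_j\ln r_j\Big|\ge\exp\big(-C_0(\ln D)^5\big).\tag{9}$$

**Theorem 3.** *Consider Problem (1) on a tree with $N$ vertices.*

*1) **BJ, HC and KS.** Suppose the p-values and $\alpha_{\max}$ are fractions with denominators at most $2^B$. An exactly optimal pair $(\alpha,S)$ can be found deterministically in time*
$$N\cdot2^{O(\sqrt{\log N})}\cdot B^{O(1)}.$$

*2) **Monotone quasi-convex statistics.** Suppose $\phi$ satisfies (P1)–(P4), and that evaluating $\phi$ and comparing scores or p-values take unit time. An exactly optimal pair can be found deterministically in time*
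$$O\big(N|\mathbb U|^{2/3}+N\log^6N\big).$$
*This is $O(N^{5/3})$, which matches Theorem 2.*

*Proof.* 1) Algorithm 1 maintains two invariants: the stored pair has score at least $lo$, and $\mathrm{OPT}<hi+2\eta$. It stops after $O(\log(D/\eta))$ tests and returns a score greater than $\mathrm{OPT}-3\eta$. It remains to choose $3\eta$ below the smallest gap between distinct scores.

Write $\alpha=r/s$ with $s\le2^B$. The HC and KS scores are
$$\frac{(as-rn)_+^2}{nr(s-r)}\qquad\text{and}\qquad\frac{(as-rn)_+^2}{ns^2}.$$
Their denominators are at most $D^2$, so distinct scores differ by at least $D^{-4}$.

A nonzero BJ score equals
$$a\ln\frac{as}{nr}+(n-a)\ln\frac{(n-a)s}{n(s-r)},$$
where the second term is omitted if $a=n$. The difference of two BJ scores therefore has the form in (9).

In all three cases, $\eta=2^{-k}$ with $k=O((B+\log N)^5)$ suffices. Lemmas 3 and 5 give the stated time, since powers of $\log N$ are absorbed in $2^{O(\sqrt{\log N})}$.

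2) Consider a piece with $m$ vertices and root $r$. The best value of a nonempty rooted set is
$$Y_t(\lambda)=w_t(r)-\lambda+\sum_LM_t^L(\lambda),$$
where $L$ ranges over the subtrees of the children of $r$. Using Lemma 3, we maintain the sorted breakpoints of $Y_t$ through all times. Over all pieces, this costs $O(N\log^6N)$.

The affine parts $a-\lambda n$ of $Y_t$ correspond to the vertices $(n,a)$ of the upper convex hull of the points $(|S|,w_t(S))$, where $S$ is a nonempty rooted set. Each such point lies on or vertically below this hull. Moving it up to the hull does not lower $\phi$, by (P1) and (P2). By (P4), the value there is at most the value at one of the adjacent hull vertices. It therefore suffices to evaluate $\phi$ once for each affine part.

We count these parts by the classical argument for convex lattice polygons [19]. By (5), the breakpoints are distinct fractions in $[0,1]$ whose reduced denominators sum to at most $m$. There are $O(m^{2/3})$ fractions with denominator at most $m^{1/3}$. At most $m^{2/3}$ breakpoints have larger denominators. Thus each level costs $O(m^{2/3})$.

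Pieces whose sizes lie in $(2^{j-1},2^j]$ are pairwise disjoint. The total cost of the evaluations is therefore
$$\sum_{j\ge0}O\Big(\frac N{2^j}\cdot\min(|\mathbb U|,2^j)\cdot2^{2j/3}\Big)=O(N|\mathbb U|^{2/3}).$$
By Theorem 1, the best value found is $\mathrm{OPT}$. To recover a set, solve the linear problem once, with the root forced into the set, at a $\lambda$ interior to the winning affine part. □

Part 1 uses only that the levels increase and that the sets of significant vertices grow with them. It therefore also covers the two-sided statistic $n\,\mathrm{KL}(a/n,\alpha)$. For the lower tail, run the algorithm again with levels $1-\alpha$ and significant sets $\{v:p(v)>\alpha\}$, using $\mathrm{KL}(x,\alpha)=\mathrm{KL}(1-x,1-\alpha)$. The two answers can be compared exactly by (9).

The bound (9), whose constant is large, is needed only to separate nearly equal BJ scores. Without it, Algorithm 1 still achieves additive error $2^{-k}$ in time $N\cdot2^{O(\sqrt{\log N})}(B+k)^{O(1)}$.

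## 4 Conclusion and Future Work

On a fixed tree, with rational p-values of $N^{o(1)}$ bits, the BJ, HC and KS scans can be solved exactly over all significance levels in $N^{1+o(1)}$ time. For these statistics, this improves both the exact and the approximate guarantee of [1], and it removes the factor $|\mathbb U|$ from the bound obtainable from [9]. For monotone quasi-convex statistics given as black boxes, the worst-case deterministic complexity is $\Theta(N^{5/3})$.

The results concern one tree shared by all levels. They do not accelerate priors that build a new tree at each level, such as the Steiner tree heuristic of [1], and they do not cover statistics that satisfy only (P1) and (P2).

Two questions remain open. The first is whether the factor $2^{O(\sqrt{\log N})}$, which comes only from Lemma 4, can be made polylogarithmic. The second is whether almost linear time is possible on graphs of bounded treewidth, where connected sets containing a root need not be closed under intersection.
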